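# A Short Proof of Fisher Consistency for the Set-Valued Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The set-valued support vector machine of Wang and Qiao (2022) learns one acceptance region per class by minimizing a truncated hinge risk under coverage constraints. Their main theorem states that every population minimizer yields the Bayes acceptance regions. We prove this theorem from one explicit function and one pointwise identity, with no auxiliary lemma or cited result. The proof also gives the converse, and it removes the assumptions on densities, continuity and ties. The excess ambiguity bound follows in a few more lines. For completeness, we derive the two finite-sample theorems, with their published constants, from a single deviation bound.

**KEYWORDS:** Acceptance region learning; Fisher consistency; Neyman-Pearson lemma; Set-valued classification; Truncated hinge loss

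## 1. Introduction

When a wrong label is costly, a classifier may do better to report several plausible labels than to commit to one. Such a classifier should cover each class with a prescribed probability and otherwise report as few labels as possible. Lei (2014) and Sadinle, Lei, and Wasserman (2019) showed that the best rule thresholds the conditional class probabilities. Wang and Qiao (2022), hereafter WQ, proposed a support vector machine (SVM) that avoids estimating these probabilities. The result that justifies their method is its Fisher consistency, WQ's Theorem 1.

In this article, we give a short proof of that theorem. The problem appears hard because the loss is nonconvex, the coverage constraints link different inputs, and the margins of different classes must sum to zero. We avoid optimizing over margins at all. The loss attached to each class is a function with values in $[0,1]$, and this gives a lower bound on the risk, one class at a time. A multiple of the sum of the simplex vertices in the Bayes prediction set then attains all these bounds at once. There is no need to order the class probabilities, to separate cases by the size of the prediction set, or to perturb a candidate minimizer.

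The lower bound uses the classical sign argument of Neyman and Pearson (1933), which we write out in full. The closest earlier result is Theorem 6 of Sadinle, Lei, and Wasserman (2019), which treats the classes separately under the 0–1 loss. Denis and Hebiri (2017) expressed the excess risk of a related problem through the distance from the class probabilities to a threshold, much as in (S4) below. Goh et al. (2016) interpreted the ramp loss as the loss of a randomized classifier, which is also the viewpoint here. Our contribution is to combine these ideas with the explicit minimizer (S1).

Related consistency results include that of Wang and Qiao (2018), who gave a piecewise constant minimizer for two classes and the ordinary hinge loss. Liu (2007) and Wu and Liu (2007) used truncation to obtain Fisher consistency in single-label classification. The only earlier proof of WQ's theorem that we know of is in their online supplement. We did not have access to it, so we cannot offer a line-by-line comparison. Our claim of simplicity rests on the brevity of the argument, its independence of other results, and the hypotheses it removes.

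Sections 2 and 3 set up the problem and the method, Section 4 states the theorems, and Section 5 concludes. All proofs follow in the Supplementary Materials, where Section S.1 is the entire proof of the main theorem.

## 2. Background

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,k\}$, with $k\ge2$. Write
$$\pi_j=\mathsf P(Y=j)>0,\qquad \mathsf P_j=\mathsf P(\,\cdot\mid Y=j),\qquad \eta_j(x)=\mathsf P(Y=j\mid X=x).$$
All functions are measurable, and inside an expectation they are evaluated at $X$.

Acceptance regions $C_1,\dots,C_k\subset\mathcal X$ define the set-valued classifier $\phi(x)=\{j:x\in C_j\}$. Its *ambiguity* is $\mathsf E|\phi(X)|$, and its *noncoverage rate* for class $j$ is $1-\mathsf P_j(C_j)$. One seeks the least ambiguity subject to noncoverage rates of at most $\alpha_j\in(0,1)$. The degenerate levels $0$ and $1$ are covered by Remark S1.

**Definition 1** (*Bayes acceptance regions*). Given thresholds $t_j$ with $\mathsf P_j(\eta_j(X)\ge t_j)=1-\alpha_j$, let
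$$C_j^*=\{x:\eta_j(x)\ge t_j\},\qquad \phi^*(x)=\{j:x\in C_j^*\}.$$

Since $0<\alpha_j<1$, such thresholds satisfy $0<t_j\le1$.

## 3. Set-Valued Multicategory Support Vector Machine

In the angle-based framework (Zhang and Liu 2014), the classes are coded by equiangular unit vectors $w_1,\dots,w_k\in\mathbb R^{k-1}$ with sum zero. Taking the inner product of this sum with $w_j$ gives
$$\langle w_i,w_j\rangle=-1/(k-1),\qquad i\ne j. \tag{1}$$
A function $f:\mathcal X\to\mathbb R^{k-1}$ and a number $\varepsilon\ge0$ define a classifier and its ambiguity,
$$\phi_{(f,\varepsilon)}(x)=\{j:\langle f(x),w_j\rangle\ge-\varepsilon\},\qquad R(f,\varepsilon)=\mathsf E|\phi_{(f,\varepsilon)}(X)|.$$

Let $H(v)=(1-v)_+$ be the hinge loss and $T(v)=\min\{1,H(v)\}$ its truncation. The population problem of WQ, their display (12), is
$$
\begin{aligned}
\min_f\quad & R_T(f,\varepsilon)=\mathsf E\sum_{j\ne Y}T\bigl(-(\langle f(X),w_j\rangle+\varepsilon)\bigr)\\
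\text{subject to}\quad & \mathsf P_j\bigl(\langle f(X),w_j\rangle<-\varepsilon\bigr)\le\alpha_j,\qquad j=1,\dots,k.
\end{aligned}\tag{2}
$$
We call $f$ *feasible* if it meets these constraints.

## 4. Theoretical Studies

The theorems are numbered as in WQ.

### 4.1. Fisher Consistency and Excess Risk Bound

We keep WQ's Assumption 1.

**Assumption 1.** Thresholds as in Definition 1 exist, and $\bigcup_jC_j^*=\mathcal X$.

**Theorem 1.** *Let Assumption 1 hold and fix $\varepsilon\ge0$. Problem (2) has a solution. A function $f^*$ is a solution if and only if, almost surely and for every $j$,*
$$
\begin{cases}
\langle f^*(x),w_j\rangle\ge-\varepsilon, & \text{if }\eta_j(x)\ge t_j,\\
\langle f^*(x),w_j\rangle\le-(1+\varepsilon), & \text{if }\eta_j(x)<t_j.
\end{cases}\tag{3}
$$
*In particular, every solution has $\phi_{(f^*,\varepsilon)}=\phi^*$ almost surely.*

WQ state the "only if" part. They also assume that the classes have positive Lebesgue densities, that each $\eta_j(X)$ is continuously distributed, and that $\mathsf P(\eta_i(X)=\eta_j(X))=0$ for $i\ne j$. Theorem 1 needs none of these conditions. The covering condition in Assumption 1 is necessary up to a null set: the margins sum to zero, so $\phi_{(f,\varepsilon)}(x)$ is never empty.

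The next result compares the excess ambiguity with the excess surrogate risk.

**Theorem 2.** *In the setting of Theorem 1, let $c\in(0,1)$ satisfy $\{x:\eta_j(x)>1-c\}\subset C_j^*$ for every $j$. Then every feasible $f$ and every solution $f^*$ satisfy*
$$R(f,\varepsilon)-R(f^*,\varepsilon)\le\frac1c\bigl\{R_T(f,\varepsilon)-R_T(f^*,\varepsilon)\bigr\}.$$

### 4.2. Finite-Sample Properties

Let $K$ be a kernel with $\sup_xK(x,x)\le r$. We take its reproducing kernel Hilbert space $\mathcal H_K$ to be separable, so that the suprema below are measurable. Put
$$\mathcal H_K(s)=\Bigl\{f:\sum_{q=1}^{k-1}\|f_q\|_{\mathcal H_K}^2\le s\Bigr\}.$$
As in WQ, the sample consists of $n$ independent observations $(X_i,Y_i)$, of which a fixed number $n_j\ge1$ are drawn from class $j$. Fix $\varepsilon\ge0$ and $\zeta\in(0,1)$. For $\ell\in\{H,T\}$ define
$$L_j^\ell(f)=\mathsf E\bigl[\ell(\langle f(X),w_j\rangle+\varepsilon)\mid Y=j\bigr].$$
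Let $\widehat L_j^\ell(f)$ be the corresponding average over the observations in class $j$. Let $\widehat R_T(f,\varepsilon)$ be the average of the loss in (2) over the whole sample.

**Theorem 3.** *Fix $\ell\in\{H,T\}$. With probability at least $1-k\zeta$, for all $j$ and all $f\in\mathcal H_K(s)$,*
$$L_j^\ell(f)\le\widehat L_j^\ell(f)+\Bigl(1+3\sqrt{2\log(1/\zeta)}\Bigr)\sqrt{sr(k-1)/n_j}.$$

For the last theorem, let
$$\mathcal F(\gamma)=\bigl\{f\in\mathcal H_K(s):L_j^H(f)\le\alpha_j-\gamma/\sqrt{n_j}\ \text{ for all }j\bigr\},$$
and define $\widehat{\mathcal F}(\gamma)$ in the same way with $\widehat L_j^H$.

**Theorem 4.** *Let $\kappa=\bigl(1+2\sqrt{\log(1/\zeta)}\bigr)\sqrt{sr(k-1)}$, and let $\widehat f$ minimize $\widehat R_T(\cdot,\varepsilon)$ over $\widehat{\mathcal F}(\kappa)$. Take the class weights in $R_T$ to be $\pi_j=n_j/n$. With probability at least $1-2k^2\zeta$,*

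*(i) $\widehat f\in\mathcal F(0)$;*

*(ii) $R_T(\widehat f,\varepsilon)\le\inf_{f\in\mathcal F(2\kappa)}R_T(f,\varepsilon)+2k\kappa/\sqrt n$.*

**Remark 1.** WQ leave the relation between $n_j$ and $\pi_j$ implicit. Part (i) does not involve $\pi_j$, but part (ii) can fail if the two are unrelated (Remark S2). Theorem 4 also holds for an iid sample with the true $\pi_j$, whenever every class is observed so that $\widehat{\mathcal F}(\kappa)$ is defined.

The tools behind Theorems 3 and 4 are standard. They are Rademacher averages (Bartlett and Mendelson 2002), contraction (Ledoux and Talagrand 1991; Meir and Zhang 2003), and tightened empirical constraints (Rigollet and Tong 2011). We claim no new idea for this part. The only result used without proof is the bounded difference inequality, stated in Section S.3.

## 5. Conclusion

The set-valued SVM is Fisher consistent for two reasons. First, among $[0,1]$-valued functions with the required mean on a class, the indicator of the Bayes region has the smallest mean on the other classes. Second, the truncated hinge loss can reproduce the indicators of any nonempty set of labels through a sum of simplex vertices. The shape of the loss between its two flat parts plays no role. Theorems 1 and 2 therefore hold, with the same proofs, for any loss that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and lies strictly between these values on $(0,1)$.

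## Supplementary Materials

### S.1. Proof of Theorem 1

Let $b_j$ be the indicator of $C_j^*$. For a given $f$, put
$$u_j=T\bigl(-(\langle f,w_j\rangle+\varepsilon)\bigr)\in[0,1].$$
Then $u_j=1$ exactly when $\langle f,w_j\rangle\ge-\varepsilon$, and $u_j=0$ exactly when $\langle f,w_j\rangle\le-(1+\varepsilon)$. So (3) says that $u_j=b_j$. Conditioning on $X$ gives
$$R_T(f,\varepsilon)=\sum_j\mathsf E[(1-\eta_j)u_j].$$
Hence any function satisfying (3) is feasible and has risk $R_T^*:=\sum_j\mathsf E[(1-\eta_j)b_j]$.

*Step 1: some function satisfies (3).* Define
$$f^\circ=(k-1)(1+\varepsilon)\sum_ib_iw_i. \tag{S1}$$
By (1), $\langle f^\circ,w_j\rangle=(1+\varepsilon)\bigl(kb_j-\sum_ib_i\bigr)$. Assumption 1 gives $1\le\sum_ib_i\le k$. This margin is therefore at least $0$ when $b_j=1$, and at most $-(1+\varepsilon)$ when $b_j=0$.

*Step 2: every feasible function has risk at least $R_T^*$, with equality only under (3).* Let $f$ be feasible and put $d_j=u_j-b_j$. Since $\mathsf P_j(u_j=1)\ge1-\alpha_j$,
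$$\mathsf E[\eta_jd_j]=\pi_j\bigl\{\mathsf E[u_j\mid Y=j]-(1-\alpha_j)\bigr\}\ge0. \tag{S2}$$
We have $d_j\le0$ where $\eta_j\ge t_j$, and $d_j\ge0$ elsewhere. Thus $(t_j-\eta_j)d_j=|\eta_j-t_j|\,|d_j|$, or equivalently
$$t_j(1-\eta_j)d_j=|\eta_j-t_j|\,|d_j|+(1-t_j)\eta_jd_j. \tag{S3}$$
Divide by $t_j\in(0,1]$, take expectations, and sum over $j$. By (S2),
$$R_T(f,\varepsilon)-R_T^*\ \ge\ \sum_j\frac1{t_j}\mathsf E\bigl[|\eta_j-t_j|\,|d_j|\bigr]\ \ge\ 0. \tag{S4}$$
If the left side is zero, then $d_j=0$ almost surely on $\{\eta_j\ne t_j\}$. On $\{\eta_j=t_j\}$ we have $d_j\le0$, so (S2) now reads $-t_j\mathsf E|d_j|\ge0$. Hence $d_j=0$ almost surely, which is (3). ∎

**Remark S1.** Under WQ's regularity conditions, the levels $\alpha_j\in\{0,1\}$ are covered too. Only thresholds outside $(0,1]$ need comment. If $t_j>1$, replace it by $1$. This changes $C_j^*$ by a null set, because $\eta_j(X)$ has no atoms. If $t_j\le0$, then $\alpha_j=0$ and $b_j\equiv1$. Positivity of the class density then forces $d_j=0$ almost surely for every feasible $f$, so class $j$ can be left out of the sums in Step 2 and in Section S.2.

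### S.2. Proof of Theorem 2

Keep the notation above and put $\theta_j=\min\{t_j,1-c\}>0$. On $C_j^*$ we have $\eta_j\ge\theta_j$ and $d_j\le0$. Off $C_j^*$ we have $\eta_j\le\theta_j$ and $d_j\ge0$. With (S2), this gives
$$0\le\mathsf E[\eta_jd_j]\le\theta_j\mathsf Ed_j.$$
Thus $\mathsf Ed_j\ge0$, and
$$\mathsf E[(1-\eta_j)d_j]\ge(1-\theta_j)\mathsf Ed_j\ge c\,\mathsf Ed_j.$$
Sum over $j$. The claim follows because $\sum_j\mathsf Eu_j\ge R(f,\varepsilon)$ and, by Theorem 1, $\sum_j\mathsf Eb_j=R(f^*,\varepsilon)$. ∎

### S.3. Proofs of Theorems 3 and 4

We use the following inequality of McDiarmid (1989). Suppose that a function $S$ of $m$ independent variables changes by at most $D$ when any one variable is changed. Then $\mathsf P(S-\mathsf ES>v)\le\exp\{-2v^2/(mD^2)\}$ for $v\ge0$.

Write $\rho=\sqrt{sr}$.

**Lemma S1.** *Let $(X_i,V_i)$, $i=1,\dots,m$, be independent, where each $V_i$ is a unit vector in $\mathbb R^{k-1}$. Let $\psi$ be 1-Lipschitz, and put $A(f)=m^{-1}\sum_i\psi(\langle f(X_i),V_i\rangle)$. For $z\ge0$ and either fixed choice of sign,*
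$$\mathsf P\Bigl(\sup_{f\in\mathcal H_K(s)}\pm\{\mathsf EA(f)-A(f)\}>\frac{(2+z)\rho}{\sqrt m}\Bigr)\le e^{-z^2/2}.$$

*Proof.* Since $-\psi$ is also 1-Lipschitz, it suffices to treat one sign. Call the supremum $S$. In $\mathcal H_K^{k-1}$, the element $\Phi_i=K(X_i,\cdot)V_i$ satisfies $\langle f,\Phi_i\rangle=\langle f(X_i),V_i\rangle$ and $\|\Phi_i\|^2\le r$. Changing one observation therefore changes $S$ by at most $2\rho/m$. By McDiarmid's inequality, it remains to show that $\mathsf ES\le2\rho/\sqrt m$.

Let $\Phi_i'$ be independent copies of the $\Phi_i$, and let $\sigma_i$ be independent uniform signs. Jensen's inequality and symmetry give
$$m\,\mathsf ES\le\mathsf E\sup_f\sum_i\sigma_i\bigl\{\psi(\langle f,\Phi_i'\rangle)-\psi(\langle f,\Phi_i\rangle)\bigr\}\le2\,\mathsf E\sup_f\sum_i\sigma_i\psi(\langle f,\Phi_i\rangle).$$
For any bounded real functions $G$ and $h$ on $\mathcal H_K(s)$,
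$$
\begin{aligned}
\sup(G+\psi\circ h)+\sup(G-\psi\circ h)&\le\sup_{f,g}\bigl\{G(f)+G(g)+|h(f)-h(g)|\bigr\}\\
&=\sup(G+h)+\sup(G-h).
\end{aligned}
$$
Applying this to each $\sigma_i$ in turn, with everything else held fixed, removes $\psi$. Therefore
$$m\,\mathsf ES\le2\sqrt s\;\mathsf E\Bigl\|\sum_i\sigma_i\Phi_i\Bigr\|\le2\sqrt s\Bigl(\sum_i\mathsf E\|\Phi_i\|^2\Bigr)^{1/2}\le2\rho\sqrt m.\qquad∎$$

*Proof of Theorem 3.* We may assume $k\zeta<1$, so that $z=\sqrt{2\log(1/\zeta)}>1$. Apply Lemma S1 to each class $j$ with $V_i=w_j$ and $\psi(v)=\ell(v+\varepsilon)$. Then take a union bound and use $2+z\le(1+3z)\sqrt{k-1}$. ∎

*Proof of Theorem 4.* We may assume $2k^2\zeta<1$. Then $\zeta<1/8$ and $a:=\sqrt{\log(1/\zeta)}>1$. Note that $\kappa=(1+2a)\rho\sqrt{k-1}$.

For the constraints, apply Lemma S1 to each class with both signs and $z=2a-1$. Here $z^2/2=a^2+(a-1)^2-1/2$, so $e^{-z^2/2}\le\sqrt e\,\zeta$. Outside an event of probability at most $2k\sqrt e\,\zeta$,
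$$\sup_{f\in\mathcal H_K(s)}|L_j^H(f)-\widehat L_j^H(f)|\le\kappa/\sqrt{n_j}\qquad\text{for all }j. \tag{S5}$$

The objective $\widehat R_T$ has mean $R_T$, and it is a sum of $k-1$ averages of the kind in Lemma S1. The $q$th average has $\psi(v)=T(-v-\varepsilon)$ and $V_i=w_{Y_i+q}$, with indices taken modulo $k$. Apply the lemma to each with both signs and $z=4a$. Outside an event of probability at most $2(k-1)\zeta^8$,
$$\sup_{f\in\mathcal H_K(s)}|R_T(f,\varepsilon)-\widehat R_T(f,\varepsilon)|\le\frac{2\sqrt{k-1}\,\kappa}{\sqrt n}\le\frac{k\kappa}{\sqrt n}. \tag{S6}$$

The total failure probability is at most $2k\zeta(\sqrt e+\zeta^7)\le4k\zeta\le2k^2\zeta$. By (S5),
$$\mathcal F(2\kappa)\subset\widehat{\mathcal F}(\kappa)\subset\mathcal F(0).$$
The second inclusion gives (i). The first gives $\widehat R_T(\widehat f,\varepsilon)\le\widehat R_T(f,\varepsilon)$ for every $f\in\mathcal F(2\kappa)$, and two uses of (S6) give (ii).

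For an iid sample, obtain (S5) conditionally on the labels and (S6) unconditionally. ∎

**Remark S2.** The following example shows why Theorem 4(ii) needs a convention on the class weights. Take $k=2$, $w_1=1=-w_2$, $\varepsilon=1$ and $\alpha_1=\alpha_2=1/3$. Let $B$ be a set with $\mathsf P_1(B)=\mathsf P_2(B)=1/8$. With $K(x,x')=\mathbb 1_B(x)\mathbb 1_B(x')$ and $s=4$, the candidates are $f=\beta\mathbb 1_B$ with $|\beta|\le2$.

Every candidate has $L_j^H(f)\le1/4$. With probability tending to one, all of them therefore lie in both $\mathcal F(2\kappa)$ and $\widehat{\mathcal F}(\kappa)$. Their risks are
$$R_T(f,1)=1-\tfrac18\bigl\{\pi_1(\beta-1)_++\pi_2(-\beta-1)_+\bigr\}.$$
If $\pi_1=3/4$, the population minimizer is $\beta=2$. If $n_1/n=1/4$, the empirical minimizer is $\beta=-2$ with probability tending to one. Its excess risk is $1/16$, which does not vanish.
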